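# Local Graph Partitioning with Polylogarithmic Approximation in Output-Sensitive Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a set of vertices with conductance at most $\phi$, whose volume is at most $k$ and at most half the volume of the graph, and let $\phi\ge 1/k$. We give a randomized local algorithm that starts from one vertex of $C$. For starting vertices making up at least half the volume of $C$, it returns with constant probability a set $S$ of conductance $O(\phi\log^{26}k)$, with nine tenths of its volume inside $C$. The running time is
$$\mathrm{vol}(S)\cdot\log^{O(1)}k\cdot(1/\phi)^{O(\log\log(4/\phi))}.$$
This is nearly linear in the volume of the output and independent of the size of the graph, and it is slightly more than polynomial in $1/\phi$. The square root in the guarantees of `PageRank-Nibble` and its successors is thus replaced by a polylogarithmic factor, with no assumption on the inside of $C$. The algorithm computes a PageRank vector in an implicitly defined network. This network is obtained from the graph by repeating an operation that takes the square root of the loss in Cheeger's inequality, up to a polylogarithmic factor that does not accumulate.

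## 1 Introduction

There are two classical kinds of guarantee for finding a cut of small conductance. If the best cut has conductance $\phi$, spectral partitioning finds one of conductance $O(\sqrt\phi)$. Methods based on flows and metrics find one of conductance $O(\phi\log n)$ or $O(\phi\sqrt{\log n})$ [10, 3], which is much better when $\phi$ is small.

Local algorithms, introduced by Spielman and Teng [20], start from a vertex of an unknown set $C$ and spend time governed by the volume of their output. Their guarantees have been of the first kind. Suppose that $C$ has conductance $\phi$ and volume $k$.

The algorithm `PageRank-Nibble` of Andersen, Chung and Lang [1] returns a set $S$ that overlaps $C$ and has conductance $O(\sqrt\phi\log m)$, in time $\mathrm{vol}(S)\log^{O(1)}m/\phi$. Evolving sets [2] and faster PageRank solvers [4, 11] reduce the running time, with conductance $O(\sqrt{\phi\log m})$ or $O(\sqrt{\phi\log k})$. Oveis Gharan and Trevisan [15] and Kwok and Lau [9] obtain conductance $O(\sqrt{\phi/\varepsilon})$, at the price of a factor $k^{O(\varepsilon)}$ in volume and time. Results that pass the square root assume that $C$ is well connected inside [21, 14], or that a substantial part of $C$ is given [14, 5].

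In this paper we obtain a guarantee of the second kind from a single starting vertex, in time nearly linear in the output. The analysis rests on three results.

- We define an operation that turns an electrical network on the vertices of the graph into a faster one. It attaches tree cut sparsifiers to the level sets of PageRank vectors. However often the operation is repeated, a random walk leaves $C$ at rate at most $\phi\log^{O(1)}k$.

- We show that PageRank vectors of the new network can be approximated locally. Using a tree is as expensive as reading the set below it, so the network is arranged in layers, and a walk that has used a large tree must spread out before it returns to the bottom layer. Each repetition multiplies the running time by $(\log k/\phi)^{O(1)}$.

- We prove a Cheeger-type inequality for the new network. If functions can be rounded to cuts with a loss of $\Gamma$ in the old network, then the loss in the new one is $O(\sqrt\Gamma\log^8k)$. In the graph itself the loss is $O(\phi^{-1/2})$.

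These results give an algorithm `Accelerated-Nibble`, whose input includes the number $r$ of repetitions. Under the assumptions stated in the abstract, it finds a set $S$ of conductance $O(\phi^{1-2^{-r-1}}\log^{25}k)$ in time $\mathrm{vol}(S)(\log k/\phi)^{O(r+1)}$. The exponent 25 does not depend on $r$, so at most $\log_2\log_2(4/\phi)$ repetitions give conductance $O(\phi\log^{26}k)$. As in [1], the set overlaps $C$ and does not take up most of the graph.

The improvement has two limits. The dependence of the running time on $\phi$ is worse than in [1, 2, 4, 11]; it contributes a factor $k^{o(1)}$ when $\log(1/\phi)=o(\log k/\log\log k)$. Also, the conductance bound is below $\sqrt\phi$ only when $1/\phi$ exceeds a fixed power of $\log k$. We have not tried to reduce that power.

Several ingredients come from earlier work. Tree sparsifiers are due to Räcke [17], and we use the fast construction of [18, 16]. Building better routing structures out of weaker ones is the theme of expander hierarchies [6]. We also use the rounding scheme of Kleinberg and Tardos [8], Moser's logarithmic test function [13], particle splitting and Russian roulette [7], and the consistent random choices of local computation algorithms [19]. Comparing perimeter with capacity goes back to Maz'ya [12].

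## 2 Preliminaries

### 2.1 Conductance

The graph $G=(V,E)$ is simple and undirected, with $m$ edges and no isolated vertices. We write $d(x)$ for the degree of $x$, $\mathrm{vol}(S)=\sum_{x\in S}d(x)$, and $\partial S$ for the set of edges leaving $S$. The conductance of $S$ is
$$\Phi(S)=\frac{|\partial S|}{\min(\mathrm{vol}(S),\,2m-\mathrm{vol}(S))}.$$
Degree queries, neighbor queries, arithmetic operations and random numbers have unit cost. For functions on $V$ we let $\langle f,g\rangle=\sum_x d(x)f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$.

Throughout, $k\ge4$ and $1/k\le\phi\le1$ are fixed. In contrast to [1], $\phi$ bounds the conductance of the target set. We put
$$L=\lceil\log_2(k/\phi)\rceil+3,\qquad J=L-1,\qquad \epsilon=\frac{\phi}{8L},\qquad \mathcal T=\{1,2,4,\dots,2^{\lceil\log_2(1/\phi)\rceil}\}.$$
Then $L=O(\log k)$, $|\mathcal T|\le L$ and $2^{-J}k\le\phi/4$. All constants in $O(\cdot)$ are absolute.

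### 2.2 Networks and PageRank vectors

A *network* on a finite set is a quadratic form
$$\mathcal E(u)=\sum_{\{x,y\}}c_{xy}(u(x)-u(y))^2+\sum_xc_xu(x)^2,$$
with nonnegative *edge weights* $c_{xy}$ and *ground weights* $c_x$. The total weight at $x$ is $c_x+\sum_yc_{xy}$.

Minimizing a network over some of its variables gives a network on the others, its Schur complement. We say that those variables have been *eliminated*. The new weight of $\{x,y\}$ is the old total weight at $x$ times the probability that the weighted random walk from $x$ next visits the remaining set at $y$.

For a network on $V$, write $\mathcal E(u)=\langle u,\mathcal Lu\rangle$ with $\mathcal L$ self-adjoint. For $\tau\ge1$, let $P_\tau=(I+\tau\mathcal L)^{-1}$, and define $g_\tau$ by $P_\tau f(x)=\sum_yg_\tau(x,y)f(y)d(y)$. We call $g_\tau(z,\cdot)$ the *PageRank vector* of $z$. For the network $\sum_{\{x,y\}\in E}(u(x)-u(y))^2$, it is the degree-normalized PageRank vector of [1] with $\alpha=1/(1+2\tau)$.

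The kernel $g_\tau$ is symmetric and nonnegative, and $\sum_yg_\tau(x,y)d(y)\le1$. In particular $g_\tau\le1$. With $\delta_z=1_z/d(z)$,
$$\tau\mathcal L\,g_\tau(z,\cdot)=\delta_z-g_\tau(z,\cdot),\qquad\langle u,(I-P_\tau)u\rangle\le\tau\mathcal E(u).\tag{1}$$
A nonnegative vector $\hat g$ is a *$\theta$-approximation* of $g$ if $g-\epsilon(g+\theta)\le\hat g\le g$ at every vertex.

### 2.3 Admissible networks

Let $\kappa=c_0L^7$, where $c_0$ is a large constant. A network $\mathcal E$ on $V$ is *admissible* if

- **(A1)** $c_x\ge\phi d(x)$ for all $x$, and $\mathcal E(u)\le4L^2\|u\|^2$ for all $u$;
- **(A2)** $\mathcal E(1_C)\le\kappa(|\partial C|+\phi\,\mathrm{vol}(C))$ whenever $\mathrm{vol}(C)\le k$.

It has *cut constant* $\Gamma\ge1$ if for every function $u$ there is a set $A$ with
$$\{u\ge1\}\subseteq A\subseteq\{u>0\},\qquad|\partial A|\le\Gamma\,\mathcal E(u).$$
Boundaries are always taken in $G$. We start from the admissible network
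$$\mathcal E_0(u)=\sum_{\{x,y\}\in E}(u(x)-u(y))^2+\phi\|u\|^2 .$$

**Proposition 1.** *The network $\mathcal E_0$ has cut constant $4/\sqrt\phi$.*

*Proof.* Let $f=\min((2u-1)_+,1)$. The number of edges on which $f$ changes is at most $\mathrm{vol}\{u>1/2\}\le4\mathcal E_0(u)/\phi$. By Cauchy–Schwarz, $\sum_E|f(x)-f(y)|\le4\mathcal E_0(u)/\sqrt\phi$. The sum is the expected boundary of $\{f>t\}$ for uniform $t\in(0,1)$. □

### 2.4 Tree sparsifiers

We use two published results. Both concern an undirected graph $H$ with $n$ vertices, and both algorithms run in time $|E(H)|\log^{O(1)}|E(H)|$.

- Peng [16] computes with high probability a 2-approximate minimum cut between two given vertices. Parallel edges are allowed.
- Räcke, Shah and Täubig [18], with the flow algorithm of [16], compute for a connected graph $H$ a rooted tree of height $O(\log n)$ whose leaves are the vertices of $H$. The edge above a node has weight $|\partial_HX|$, where $X$ is the set of leaves below that node. With probability at least $1-n^{-2}$, every set $C$ of leaves can be separated from the other leaves by removing tree edges of weight $O(\log^4n)|\partial_HC|$.

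If the second algorithm exceeds its bound on time or height, we use a star, weighted by the same rule.

For $U\subseteq V$, build such a tree for each component of $G[U]$ with at least two vertices, and eliminate the internal nodes. Let $\mathcal D_U$ be the expectation of the resulting network. Its total weight at $x$ is at most $d(x)$. A *jump* of $\mathcal D_U$ from $y$ moves to each $x\ne y$ with probability $c_{xy}/d(y)$, and otherwise stays at $y$.

**Lemma 1.** *Suppose $\mathrm{vol}(U)\le2^{L+4}$. For every $C$, $\mathcal D_U(1_C)$ is at most $O(L^4)$ times the number of edges of $G[U]$ in $\partial C$. A jump of $\mathcal D_U$ can be sampled in expected time $\mathrm{vol}(U)L^{O(1)}$.*

The proof is in the Appendix, as are the other proofs not given in the text.

## 3 Accelerating a network

In this section we construct a new network $\mathcal E'$ from an admissible network $\mathcal E$. The construction depends on a *table* for $\mathcal E$. For each vertex $x$, each $\tau\in\mathcal T$ and each *scale* $i\in\{1,\dots,J\}$, the table contains a $2^{-i}$-approximation $\hat g_{\tau,i}(x,\cdot)$ of $g_\tau(x,\cdot)$. Our algorithm will compute only the entries that it reads.

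**Theorem 1.** *For every admissible network $\mathcal E$ and every table, $\mathcal E'$ is admissible.*

We cut each PageRank vector into slices by means of the functions $\lambda_i(t)=\min((t-2^{-i})_+,2^{-i})$. They satisfy
$$\sum_{i=1}^j\lambda_i(t)=(t-2^{-j})_+\qquad(t\le1).\tag{2}$$
From each table entry we extract a slice and two level sets:
$$a_{\tau,i}(x,y)=\lambda_i(\hat g_{\tau,i}(x,y)),\quad U_{\tau,i}(x)=\{\hat g_{\tau,i}(x,\cdot)>2^{-i-2}\},\quad Z_{\tau,i}(x)=\{\hat g_{\tau,i}(x,\cdot)>2^{-i-4}\}.$$

**Lemma 2.** *With $g=g_\tau(x,\cdot)$, we have $0\le\lambda_i(g)-a_{\tau,i}(x,\cdot)\le2\epsilon g$, and*
$$\{g\ge2^{-i-1}\}\subseteq U_{\tau,i}(x)\subseteq\{g>2^{-i-2}\}\subseteq Z_{\tau,i}(x),\qquad\mathrm{vol}(Z_{\tau,i}(x))\le2^{i+4}.$$
*Consequently, if $y\in U_{\tau,i}(x)$ or $a_{\tau,i}(x,y)>0$, then $x\in Z_{\tau,i}(y)$.*

*Proof.* The function $\lambda_i$ is increasing and 1-Lipschitz, and it vanishes unless $g>2^{-i}$. In that case $g-\hat g\le2\epsilon g$. The inclusions follow from $\epsilon\le1/8$, the volume bound from $\hat g\le g$, and the last statement from the symmetry of $g_\tau$. □

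We now define a network on $V\times\{0,\dots,J\}$. A function on this set is written $\mathbf u=(u_0,\dots,u_J)$, and $u_j$ is its restriction to *layer* $j$. Layer $j$ contains the trees of scale at most $j$:
$$\mathcal D_j=\sum_{\tau\in\mathcal T}\ \sum_{i=1}^{j}\ \sum_{z\in V}d(z)2^{-i-4}\,\mathcal D_{U_{\tau,i}(z)}.$$
The layers are joined by the slices. Write $i\vee j=\max(i,j)$, and let
$$\rho_\tau(y)=1-\sum_{i=1}^J\sum_xa_{\tau,i}(x,y)d(x)\ \ge0,$$
$$\mathcal J_\tau(\mathbf u)=\sum_{j=0}^J\Big[\sum_{i=1}^J\sum_{x,y}d(x)d(y)\,a_{\tau,i}(x,y)\big(u_j(y)-u_{i\vee j}(x)\big)^2+\langle\rho_\tau,u_j^2\rangle\Big].$$
Each term of the inner sum is an edge with *lower end* $(y,j)$ and *upper end* $(x,i\vee j)$. The edges with lower end $(y,j)$ and the ground weight there add up to exactly $d(y)$. A walk in the lower layers therefore knows its rate of leaving without reading expensive entries.

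With $\beta_\tau=1/(6L^2\tau)$, the layered network and the accelerated network are
$$\mathcal N(\mathbf u)=\sum_{j=0}^J\big(\mathcal E_0(u_j)+\mathcal D_j(u_j)\big)+\sum_{\tau\in\mathcal T}\beta_\tau\mathcal J_\tau(\mathbf u),\qquad\mathcal E'(u)=\min_{\mathbf u:\,u_0=u}\mathcal N(\mathbf u).$$

The trees are charged directly to the edges of $G$, and the old network enters with a small coefficient. This is why the constant $\kappa$ in (A2) does not grow.

## 4 Computing approximate PageRank vectors

In this section we approximate the PageRank vectors of $\mathcal E'$ while reading few entries of the table.

**Theorem 2.** *Suppose that each entry of scale $i$ can be obtained and read in time $R2^i$, where $R\ge1$. Let $\sigma\ge1$ and $2^{-J}\le\theta\le1$. Then `Packet-PageRank`$(v,\sigma,\theta)$ runs in time $R(L/\phi)^{O(1)}/\theta$. It returns a $\theta$-approximation of the PageRank vector $g_\sigma(v,\cdot)$ of $\mathcal E'$, except with probability $2^{-c_1L^3}$, where $c_1$ is any constant fixed in advance. The same holds for $\mathcal E_0$, with $R=1$ and no table.*

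The algorithm simulates a walk on the layered network by *packets*. A packet in layer $j$ has mass $\omega2^j$, for a small number $\omega$, so that it can pay for entries of scale $j$. Let $M=2L^2$. In one step, each packet is replaced by the outcomes of the following independent trials.

---
`Step` for a packet at $(y,j)$:

1. **Local trial.** Exactly one of the following happens.
   - With probability $1/M$, the packet moves to a random neighbor of $y$ in $G$, in the same layer.
   - For each $\tau\in\mathcal T$ and $1\le i\le j$, with probability $1/M$ it attempts a tree move. It chooses each $z\in Z_{\tau,i}(y)$ with probability $d(z)2^{-i-4}$. If some $z$ is chosen and $y\in U_{\tau,i}(z)$, it makes a jump of $\mathcal D_{U_{\tau,i}(z)}$. Otherwise it stays.
   - With probability $\nu/M$ it disappears, where
   $$\nu=\phi+\frac{1_{j=0}}\sigma+\sum_\tau\beta_\tau\Big(1+\sum_{(i,j'):\,i\vee j'=j}\ \sum_xa_{\tau,i}(y,x)d(x)\Big).$$
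   - With the remaining probability it stays.
2. **Upward trials.** For each $\tau$ and $i$, do the following with probability $2^{j-(i\vee j)}$. Choose each $x\in Z_{\tau,i}(y)$ with probability $d(x)2^{-i-4}$. If $x$ is chosen, create a packet at $(x,i\vee j)$ with probability $2^{i+4}\beta_\tau a_{\tau,i}(x,y)/M$.
3. **Downward trials.** For each $\tau$ and each pair $(i,j')$ with $i\vee j'=j$, perform $2^{j-j'}$ trials. Each creates at most one packet, which is at $(x,j')$ with probability $\beta_\tau a_{\tau,i}(y,x)d(x)/M$.

---

Since $\nu\le3$ and $a_{\tau,i}\le2^{-i}$, all of these are valid probabilities. For $\mathcal E_0$ we keep only layer 0 and omit everything indexed by $\tau$.

---
`Packet-PageRank`$(v,\sigma,\theta)$:

1. Choose $N=O(L^3/\phi)$ with $(1-\phi/M)^N\le\phi\epsilon\theta/4$. Let $1/\omega=\lceil1600N^3/(\epsilon^2\theta)\rceil$.
2. Perform $\Theta(L^3)$ independent runs. A run starts with $1/\omega$ packets at $(v,0)$ and applies `Step` repeatedly. Its estimate at $y$ is $\omega/(\sigma Md(y))$ times the total number of packets at $(y,0)$ at times $0,\dots,N-1$. A run that exceeds 100 times the bound on its expected cost is stopped, and estimates zero.
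3. Let $\bar g$ be the pointwise median of the estimates. Return $(\bar g-\epsilon\theta/2)_+/(1+\epsilon/2)$.

---

In step 2, every use of an entry of scale $i$ is charged $R2^i$.

The variance is small because a packet can come down from layer $j$ only through a slice of height at most $2^{-j}$. Its expected contribution at any one vertex of layer 0 is therefore bounded independently of $j$.

## 5 A Cheeger inequality for the accelerated network

**Theorem 3.** *If $\mathcal E$ is admissible with cut constant $\Gamma$, then for every table, $\mathcal E'$ has cut constant $O(L^8\sqrt\Gamma)$.*

The proof uses four lemmas. Here $g_\tau$ and $P_\tau$ refer to the old network $\mathcal E$. For $0\le j\le J$ let
$$q_{\tau,j}(x)=1-\sum_zd(z)\big(g_\tau(x,z)-2^{-j}\big)_+\ \in[0,1].$$
This is the amount of PageRank from $x$ that is lost to the ground or lies below height $2^{-j}$. Where it is large, the trees in layer $j$ with parameter $\tau$ may fail to cover $x$. We account for this in the quantity
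$$\mathcal H_j(w)=\mathcal E(w)+\sum_{\tau\in\mathcal T}\frac1\tau\langle q_{\tau,j},w^2\rangle.$$

The first two lemmas provide functions of small energy.

**Lemma 3.** *For every $w$, we have $\mathcal E(wq_{\tau,j})\le4\mathcal E(w)+\frac2\tau\langle q_{\tau,j},w^2\rangle$.*

**Lemma 4.** *Fix $\tau$ and a scale $i$, and let $f_z=\min((2^{i+1}g_\tau(z,\cdot)-1)_+,1)$. For every function $\chi$,*
$$\sum_zd(z)2^{-i}\mathcal E(\chi f_z)\le104L^2\big(\mathcal E(\chi)+\|\chi\|^2/\tau\big).$$

Rounding these functions in the old network gives a cover by sets that lie under the trees of layer $j$. These sets are used only in the analysis.

**Lemma 5.** *Let $w$ be a function, $0<\delta\le1$, and $0\le j\le J$. There is a family of sets $A$ with weights $\mu(A)$ with the following properties.*

1. *Each member is either a single vertex, or a subset of $U_{\tau,i}(z)$ with weight $d(z)2^{-i}$, for some $i\le j$. Each triple $(\tau,i,z)$ occurs at most once.*
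2. *Each vertex with $|w|\ge\delta$ is covered with total weight at least $1/2$.*
3. $\sum_A\mu(A)|\partial A|=O(L^4\Gamma\delta^{-2})\,\mathcal H_j(w)$.

The edges between layers control $\mathcal H_j$ on the difference of consecutive layers.

**Lemma 6.** *Given $\mathbf u$, put $u_{J+1}=0$ and $w_j=u_j-u_{j+1}$. For every $j$,*
$$\mathcal H_j(w_j)=O(L^4)\,\mathcal N(\mathbf u),\qquad\mathcal E_0(w_j)+\mathcal D_j(w_j)\le2\mathcal N(\mathbf u).$$

To prove Theorem 3, we take a maximum family of edge-disjoint paths across the cut and break the paths at the boundaries of the cover. The number of pieces is proportional to $\Gamma$. The trees bound the sum of the squared changes of $w_j$ along the pieces, with no factor $\Gamma$. Cauchy–Schwarz then gives $\sqrt\Gamma$.

## 6 An algorithm for local partitioning

Define $\mathcal E_{s+1}=\mathcal E_s'$, where the table for $\mathcal E_s$ is produced by `Packet-PageRank`. An entry is computed when it is first needed and is then stored, so that all later uses agree.

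---
`Accelerated-Nibble`$(v,k,\phi,r)$:

1. Let $\sigma=1/(12800L\kappa\phi)$. If $\sigma<1$, return $\{v\}$.
2. For $b=1,\dots,J$:
   - (a) Let $\theta=2^{-b}$. Compute $\hat g=$ `Packet-PageRank`$(v,\sigma,\theta)$ for the network $\mathcal E_r$.
   - (b) Let $X=\{\hat g\ge\theta/2\}$ and $Y=\{\hat g\ge\theta/16\}$.
   - (c) If $\mathrm{vol}(X)\ge2^b/(2L)$ and $\mathrm{vol}(Y)\le2^{b+4}$, use [16] to find a set $S$ with $X\subseteq S\subseteq Y$ whose boundary is within a factor 2 of the smallest possible. Return $S$.
3. Return nothing.

---

**Theorem 4.** *Let $k\ge4$ and $1/k\le\phi\le1$, and let $r$ be an integer with $0\le r\le\log_2k$. Let $C$ satisfy $\Phi(C)\le\phi$ and $\mathrm{vol}(C)\le\min(k,m)$. There is a subset $C'\subseteq C$ with $\mathrm{vol}(C')\ge\mathrm{vol}(C)/2$ such that, for every $v\in C'$, with probability at least $3/4$, `Accelerated-Nibble`$(v,k,\phi,r)$ returns a set $S$ with*

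1. $\Phi(S)=O(\phi^{1-2^{-r-1}}\log^{25}k)$,
2. $\mathrm{vol}(S\cap C)\ge\frac9{10}\mathrm{vol}(S)$, *and hence* $\mathrm{vol}(S)\le\frac{10}9\mathrm{vol}(C)$.

*From any starting vertex, the running time is at most $k(\log k/\phi)^{O(r+1)}$. Whenever a set $S$ is returned, it is at most $\mathrm{vol}(S)(\log k/\phi)^{O(r+1)}$.*

**Theorem 5.** *In Theorem 4, let $r$ be the least nonnegative integer with $\phi^{-2^{-r-1}}\le\log_2k$. Then the conductance bound is $O(\phi\log^{26}k)$, and the time to return $S$ is at most*
$$\mathrm{vol}(S)\cdot\log^{O(1)}k\cdot(1/\phi)^{O(\log\log(4/\phi))}.$$

*Proof.* The conductance bound is immediate, as is the time bound when $r=0$. If $r\ge1$, minimality gives $(\log_2k)^{2^r}<1/\phi$. Hence $(\log_2k)^r<1/\phi$ and $r\le\log_2\log_2(1/\phi)$. □

We do not know whether a polylogarithmic ratio can be obtained in time $\mathrm{vol}(S)(\log k/\phi)^{O(1)}$.

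## 7 Appendix

**Proof of Lemma 1.** Consider a component $H$ with $n$ vertices. If $C$ does not split $H$, its contribution is zero. Otherwise $|\partial_HC|\ge1$. When the tree construction succeeds, a minimum cut in the tree extends $1_C$ with energy $O(L^4)|\partial_HC|$. When it fails, the energy is at most the weight of the leaf edges, which is at most $n^2$. Failure has probability at most $n^{-2}$, so the first claim follows.

To sample a jump, build a fresh tree. With probability $d_{G[U]}(y)/d(y)$, run the weighted walk from $y$ until it next reaches a leaf. The tree has total weight $O(L)\mathrm{vol}(U)$, and the edge at $y$ has weight at least 1. So the expected return time to $y$ is $O(L)\mathrm{vol}(U)$. □

**Proof of Theorem 1.** By Lemma 2, for each $x$, $\tau$ and $i$,
$$\sum_{z:\,x\in U_{\tau,i}(z)}d(z)2^{-i-4}\le1.\tag{3}$$
The total weight of $\mathcal N$ at $(x,j)$ is therefore at most $(L^2+3)d(x)$. Here $\mathcal E_0$ contributes at most $2d(x)$, the trees at most $L^2d(x)$, and the terms $\mathcal J_\tau$ at most $\sum_\tau\beta_\tau(1+L)d(x)\le d(x)$. It follows that $\mathcal E'(u)\le\mathcal N(u,0,\dots,0)\le4L^2\|u\|^2$. Elimination does not decrease the ground weights in layer 0. This proves (A1).

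For (A2), let $\mathrm{vol}(C)\le k$, and take $u_j=1_C$ in every layer. Lemma 1 and (3) give $\sum_j\mathcal D_j(1_C)=O(L^7)|\partial C|$.

Fix $\tau$, and let $a=\sum_ia_{\tau,i}$ and $e=\langle1_C,(I-P_\tau)1_C\rangle$. By (1), $e\le\tau\mathcal E(1_C)$. By (2) and Lemma 2,
$$0\le g_\tau-a\le2\epsilon Lg_\tau+2^{-J}.$$
For each $j$, the edge terms of $\mathcal J_\tau$ sum to at most $2\langle1_C,P_\tau1_{V\setminus C}\rangle\le2e$. The ground term satisfies
$$\langle\rho_\tau,1_C\rangle\le e+\sum_{x,y\in C}d(x)d(y)(g_\tau-a)(x,y)\le e+\phi\,\mathrm{vol}(C).$$
Thus $\sum_\tau\beta_\tau\mathcal J_\tau\le\frac12\mathcal E(1_C)+\phi\,\mathrm{vol}(C)$. Altogether,
$$\mathcal E'(1_C)\le\big(\kappa/2+O(L^7)\big)\big(|\partial C|+\phi\,\mathrm{vol}(C)\big).$$
The implied constant does not involve $c_0$, so (A2) holds when $c_0$ is large enough. □

**Proof of Theorem 2.** Give the state $(x,j)$ measure $d(x)$. Let $\mathcal L_{\mathcal N}$ be the operator of $\mathcal N$, let $\Pi$ be multiplication by the indicator of layer 0, and let
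$$K=I-(\mathcal L_{\mathcal N}+\Pi/\sigma)/M.$$
Then $K$ is self-adjoint, has nonnegative entries, and satisfies $K1\le1-\phi/M$.

Write $g$ for the PageRank vector we want. It minimizes $\|u\|^2+\sigma\mathcal E'(u)-2u(v)$. So it is the restriction to layer 0 of
$$(\Pi+\sigma\mathcal L_{\mathcal N})^{-1}\delta_{(v,0)}=\frac1{\sigma M}\sum_{t\ge0}K^t\delta_{(v,0)}.$$

*Mean.* `Step` moves mass according to $K$ in expectation. The local trial accounts for $\mathcal E_0$ and $\mathcal D_j$; by Lemma 2, every relevant $z$ lies in $Z_{\tau,i}(y)$. It also removes the mass that goes to the ground or along an edge of some $\mathcal J_\tau$. An upward trial delivers to $(x,i\vee j)$ the expected mass
$$2^{j-(i\vee j)}\cdot d(x)2^{-i-4}\cdot\frac{2^{i+4}\beta_\tau a_{\tau,i}(x,y)}M\cdot\omega2^{i\vee j}=\omega2^j\,\frac{\beta_\tau a_{\tau,i}(x,y)d(x)}M,$$
as required for an edge with lower end $(y,j)$. In the same way, the downward trials account for the edges with upper end $(y,j)$. By the choice of $N$, the estimate of an unstopped run has mean in $[g(y)-\epsilon\theta/4,\,g(y)]$.

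*Cost.* The expected total mass is at most 1 at all times. A packet in layer $j$ reads $L^{O(1)}$ entries of scale at most $j$. For each $\tau$ and $i>j$, it reads $O(1)$ entries of scale $i$ with probability $2^{j-i}$. With Lemma 1, its step has expected cost $R2^jL^{O(1)}$, and its mass is $\omega2^j$. A run therefore has expected cost at most $NRL^{O(1)}/\omega=R(L/\phi)^{O(1)}/\theta$.

*Variance.* Place a unit of mass in layer $j\ge1$ and apply $K$ repeatedly. Consider the mass that first enters a layer below $j$ at a given step. It does so along edges of scale $i\ge j$, so its density is at most $\sum_\tau\beta_\tau2^{-j}/M\le2^{-j}$. Later applications of $K$ do not increase the maximum density. Hence the density in layer 0 after $t<N$ steps is at most $N2^{-j}$. This also holds trivially for $j=0$.

It follows that any packet, together with its descendants, has expected contribution at most $\omega N^2$ to the estimate at $y$.

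Let $B_t$ be the conditional expectation of this estimate given the first $t$ steps. The trials of the next step are conditionally independent, and each produces at most one packet. Assign to each trial the expected future contribution of the packet it produces. These random variables lie in $[0,\omega N^2]$, and their conditional means sum to at most $B_t$. So $B_{t+1}$ has conditional variance at most $\omega N^2B_t$, and the estimate has variance at most $\omega N^3g(y)$.

*Median.* By Chebyshev's inequality, an unstopped run errs at $y$ by more than $\frac\epsilon2(g(y)+\theta)$ with probability at most
$$\frac{16\omega N^3g(y)}{\epsilon^2(g(y)+\theta)^2}\le\frac1{100}\min\big(1,g(y)/\theta\big).$$
Among $n\ge4$ runs, a quarter or more err at $y$ with probability at most $2^n100^{-n/4}g(y)/\theta\le2^{-n/2}g(y)/\theta$. A quarter or more are stopped with probability at most $2^{-n/2}$.

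Since $\sum_yg(y)\le1$, we have $|\bar g-g|\le\frac\epsilon2(g+\theta)$ everywhere, except with probability $2^{-n/2}(1+1/\theta)$. Step 3 turns this into a $\theta$-approximation. Taking $n=\Theta(L^3)$ gives the stated failure probability. □

**Proof of Lemma 3.** Write $q=q_{\tau,j}$ and $p=1-q$. For $g=g_\tau(z,\cdot)$, let $f=(g-2^{-j})_+$. Where $f>0$ we have $\mathcal Lf\le\mathcal Lg$, and elsewhere $\mathcal Lf\le0$. In both cases (1) gives $\tau\mathcal Lf\le\delta_z-f$. Summing over $z$ with weights $d(z)$ yields $\tau\mathcal Lp\le q$.

Expanding both sides verifies the identity
$$\mathcal E(wp)=\langle w^2p,\mathcal Lp\rangle+\sum_{\{x,y\}}c_{xy}\,p(x)p(y)(w(x)-w(y))^2.$$
As $0\le p\le1$, the right side is at most $\langle q,w^2\rangle/\tau+\mathcal E(w)$. Finally, $\mathcal E(wq)\le2\mathcal E(w)+2\mathcal E(wp)$. □

**Proof of Lemma 4.** Fix $z$. Put $g=g_\tau(z,\cdot)$, $f=f_z$, $\theta=2^{-i-1}$ and $\eta=\max(\ln(g/\theta),0)$, so that $0\le\eta\le L$. Orient each edge $\{x,y\}$ of the network so that $g(x)\ge g(y)$, and write $\nabla h=h(x)-h(y)$. By (1),
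$$\sum c_{xy}\nabla g\,\nabla(\chi^2\eta)\le\langle\mathcal Lg,\chi^2\eta\rangle\le L\chi(z)^2/\tau.\tag{4}$$

On each edge,
$$\nabla(\chi^2\eta)\ge\chi(x)^2\nabla\eta-\eta(y)\big(2|\chi(x)||\nabla\chi|+(\nabla\chi)^2\big).$$
If $\eta(y)>0$, then $\nabla g\le g(x)\nabla\eta$, and so
$$2L\,\nabla g\,|\chi(x)||\nabla\chi|\le\tfrac12\chi(x)^2\nabla g\nabla\eta+2L^2g(x)(\nabla\chi)^2.$$
Whether or not $\eta(y)>0$, we obtain
$$\nabla g\,\nabla(\chi^2\eta)\ge\tfrac12\chi(x)^2\nabla g\nabla\eta-3L^2g(x)(\nabla\chi)^2.\tag{5}$$

Next, $\nabla g\ge\theta\nabla f$, $\nabla\eta\ge\nabla f/2$ and $\theta f^2\le g$. Therefore
$$\theta\big(\nabla(\chi f)\big)^2\le2\theta\chi(x)^2(\nabla f)^2+2\theta f(y)^2(\nabla\chi)^2\le4\chi(x)^2\nabla g\nabla\eta+2g(x)(\nabla\chi)^2.$$
Combining this with (4) and (5),
$$\theta\,\mathcal E(\chi f)\le\frac{8L\chi(z)^2}\tau+26L^2\sum c_{xy}(g(x)+g(y))(\nabla\chi)^2+\sum_xc_x\chi(x)^2g(x).$$
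Multiply by $2d(z)$, sum over $z$, and use $\sum_zd(z)g_\tau(z,x)\le1$. □

**Proof of Lemma 5.** Replacing $w$ by $|w|$ does not increase $\mathcal H_j(w)$, so assume $w\ge0$. Write $q_\tau=q_{\tau,j}$.

Include, with weight 1, each single vertex at which $w\ge\delta$ and $q_1\ge1/2$. These sets have total boundary at most $2\delta^{-2}\langle q_1,w^2\rangle$.

For each $\tau$ with $\tau,2\tau\in\mathcal T$, let $\chi_\tau=2wq_{2\tau}/\delta$. By Lemma 3,
$$\mathcal E(\chi_\tau)+\|\chi_\tau\|^2/\tau\le16\delta^{-2}\mathcal H_j(w).$$
For each $i\le j$ and each $z$, apply the definition of the cut constant to $\chi_\tau f_z$, with $f_z$ as in Lemma 4. This gives a set $A$ with $|\partial A|\le\Gamma\mathcal E(\chi_\tau f_z)$ and
$$\{\chi_\tau\ge1\}\cap\{g_\tau(z,\cdot)\ge2^{-i}\}\subseteq A\subseteq\{g_\tau(z,\cdot)>2^{-i-1}\}\subseteq U_{\tau,i}(z).$$
Include it with weight $d(z)2^{-i}$. Property 1 is clear. Property 3 follows by summing Lemma 4 over the at most $L^2$ pairs $(\tau,i)$.

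For property 2, suppose that $w(x)\ge\delta$ and $q_1(x)<1/2$. By (A1), $P_\tau1\le1/(1+\tau\phi)$, so $q_\tau\ge1/2$ for the largest $\tau\in\mathcal T$. Hence there is a $\tau$ with $q_\tau(x)<1/2\le q_{2\tau}(x)$. For this $\tau$ we have $\chi_\tau(x)\ge1$. By (2), the weight covering $x$ is at least
$$\sum_z\sum_{i\le j}d(z)2^{-i}\,1[g_\tau(z,x)\ge2^{-i}]\ \ge\ \sum_zd(z)\sum_{i\le j}\lambda_i(g_\tau(z,x))=1-q_\tau(x)>\tfrac12.\qquad\square$$

**Proof of Lemma 6.** The second inequality holds because $\mathcal D_j\le\mathcal D_{j+1}$.

Define $\mathcal J^*_\tau$ and $\rho^*_\tau$ like $\mathcal J_\tau$ and $\rho_\tau$, with $\lambda_i(g_\tau)$ in place of $a_{\tau,i}$. Then $\rho^*_\tau\le\rho_\tau$, and Lemma 2 gives
$$\mathcal J^*_\tau\le\mathcal J_\tau+4\epsilon\sum_{i,j}\big(\|u_j\|^2+\|u_{i\vee j}\|^2\big)\le\mathcal J_\tau+2\phi\sum_j\|u_j\|^2.$$
Consequently
$$\sum_\tau\mathcal J_\tau^*(\mathbf u)/\tau=O(L^2)\,\mathcal N(\mathbf u).\tag{6}$$

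Fix $j$, and write $w=w_j$. By (2),
$$q_{\tau,j}(y)=\rho^*_\tau(y)+\sum_{i>j}\sum_xd(x)\lambda_i(g_\tau(x,y)).$$
For $i>j$, the states $(y,j)$ and $(y,j+1)$ are both joined to $(x,i)$, and
$$w(y)^2\le2(u_j(y)-u_i(x))^2+2(u_{j+1}(y)-u_i(x))^2.$$
Also $w^2\le2u_j^2+2u_{j+1}^2$. Hence $\langle q_{\tau,j},w^2\rangle\le2\mathcal J^*_\tau$.

It remains to bound $\mathcal E(w)$. By (A1), the eigenvalues of $\mathcal L$ are at most $4L^2$, so
$$\mathcal E(w)\le(1+4L^2)\langle w,(I-P_1)w\rangle.$$
Splitting $g_1$ into $(g_1-2^{-j})_+$ and $\min(g_1,2^{-j})$ gives
$$\langle w,(I-P_1)w\rangle\le\frac12\sum_{x,y}d(x)d(y)\big(g_1(x,y)-2^{-j}\big)_+(w(x)-w(y))^2+2\langle q_{1,j},w^2\rangle.$$
The slices of scale at most $j$ form edges within layer $j$, and within layer $j+1$ if $j<J$. So the first term is at most $\mathcal J_1^*$, and the whole is at most $5\mathcal J_1^*$. Now apply (6). □

**Proof of Theorem 3.** Given $u$, choose $\mathbf u$ with $u_0=u$ and $\mathcal N(\mathbf u)=\mathcal E'(u)$. Let $F$ be the least boundary of a set between $\{u\ge1\}$ and $\{u>0\}$. By Menger's theorem, $G$ contains $F$ edge-disjoint paths from $\{u\ge1\}$ to $\{u\le0\}$.

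Since $u=\sum_{j=0}^Jw_j$, there is an index $j$ such that $w=w_j$ differs by at least $1/L$ between the ends of $F'\ge F/L$ of the paths. Let $\delta=1/(4L)$ and $W=\{|w|\ge\delta\}$. Follow each of these paths from an end with $|w|\ge2\delta$, and stop at the first vertex outside $W$ or at the other end. We obtain $F'$ edge-disjoint paths. Each lies in $W$, except possibly for its last vertex, and $w$ differs by at least $\delta$ between its ends.

Take the family of Lemma 5, and let $\mathcal W=\sum_A\mu(A)|\partial A|$. By Lemma 6,
$$\mathcal W=O(L^{10}\Gamma)\,\mathcal E'(u).$$
Draw an infinite sequence of members independently, with probabilities proportional to $\mu$. Label each vertex of $W$ by the first member that contains it.

By property 2 of Lemma 5, a given vertex has label $A$ with probability at most $2\mu(A)$. Two adjacent vertices of $W$ get different labels only if the first member containing either one contains exactly one. So the expected number of edges inside $W$ whose ends have different labels is at most $2\mathcal W$.

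Break each path into *pieces*: the maximal subpaths in $W$ with a common label, and the remaining single edges. The expected number of pieces is at most $2F'+4\mathcal W$. Let $Q$ be the sum over all pieces of the squared difference of $w$ between the ends of the piece. The single edges contribute at most $\mathcal E_0(w)$ to $Q$, and pieces with one vertex contribute nothing.

Now consider a label $A\subseteq U=U_{\tau,i}(z)$. Fix the trees for $G[U]$, and let $h$ be the extension of $w$ to these trees that has least energy. A piece with label $A$ lies in one component of $G[U]$. The tree path between its ends has $O(L)$ edges, so its contribution to $Q$ is at most $O(L)$ times the sum of $(\nabla h)^2$ along that tree path.

If this tree path uses a tree edge $e$, then the piece contains an edge of $G[U]$ that crosses the cut defined by $e$. The number of edges crossing this cut is the weight of $e$. Each of them has both ends labelled $A$ with probability at most $2\mu(A)$, and the pieces are edge-disjoint. Hence the expected number of pieces with label $A$ that use $e$ is at most $2\mu(A)$ times the weight of $e$.

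Summing over $e$ and averaging over the trees, the label $A$ contributes $O(L)\mu(A)\mathcal D_U(w)$ to $\mathbb E\,Q$. By property 1 of Lemma 5 and by Lemma 6,
$$\mathbb E\,Q\le\mathcal E_0(w)+O(L)\mathcal D_j(w)=O(L)\,\mathcal E'(u).$$

The absolute differences over all pieces add up to at least $F'\delta$. Cauchy–Schwarz, applied to the pieces and then to the expectation, gives
$$(F'\delta)^2\le(2F'+4\mathcal W)\,\mathbb E\,Q.$$
Therefore
$$F\le LF'\le L\Big(4\delta^{-2}\,\mathbb E\,Q+\delta^{-1}\sqrt{8\mathcal W\,\mathbb E\,Q}\Big)=O(L^8\sqrt\Gamma)\,\mathcal E'(u).\qquad\square$$

**Proof of Theorem 4.** If $\sigma<1$, then $L^8\phi=\Omega(1)$, and $\{v\}$ has all the required properties. Assume $\sigma\ge1$.

*Running time.* By Theorem 2 and induction on $s$, an approximation of accuracy $\theta$ in $\mathcal E_s$ is computed in time $(L/\phi)^{O(s+1)}/\theta$. Since runs are stopped, this bound holds even if some entries are wrong.

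The cut in step 2(c) is computed in the graph obtained by contracting $X$ and $V\setminus Y$, which has at most $2^{b+4}$ edges. We repeat that computation $O(L)$ times and keep the best cut, so it fails with probability at most $1/20$.

The first $b$ iterations thus take time $2^b(L/\phi)^{O(r+1)}$. A set returned in iteration $b$ has volume at least $2^b/(2L)$, and $2^J=O(k/\phi)$. This gives both time bounds.

*Ideal networks.* Give every possible call of `Packet-PageRank` its own independent random tape. We define ideal networks and tables by induction, starting from $\mathcal E_0$. An entry for $\mathcal E_s$ is the output of `Packet-PageRank` run with the ideal table for $\mathcal E_{s-1}$. If this output is not a valid approximation, we call the entry *bad*. We then replace it by the exact vector, with the values below $\epsilon2^{-i}$ set to zero.

The ideal tables are always valid. By Theorem 1, the ideal networks are always admissible. By Proposition 1 and Theorem 3, their cut constants satisfy $\Gamma_0=4/\sqrt\phi$ and $\Gamma_{s+1}\le c_2L^8\sqrt{\Gamma_s}$, for a constant $c_2\ge1$. Hence
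$$\Gamma_r\le(c_2L^8)^2\,\Gamma_0^{2^{-r}}=O\big(L^{16}\phi^{-2^{-r-1}}\big).\tag{7}$$

When the algorithm first requests an entry for $\mathcal E_s$, the tape of that entry is independent of the execution so far and of all tapes for earlier networks. By Theorem 2, the entry is bad with probability at most $2^{-c_1L^3}$. The same applies to the calls in step 2(a).

Since $r\le L$, there are $2^{O(L^2)}$ calls. For large $c_1$, none of them is bad, except with probability $1/20$. In that case, by induction on $s$, every entry computed equals its ideal value, and every $\hat g$ in step 2(a) is a valid approximation for the ideal network $\mathcal E_r$.

*Starting vertices.* Let $g=g_\sigma(v,\cdot)$ be the PageRank vector in the ideal network $\mathcal E_r$, and let $\ell_v=1-\sum_{y\in C}g(y)d(y)\ge0$. By (1) and (A2), for every choice of the tapes,
$$\sum_{v\in C}d(v)\ell_v=\langle1_C,(I-P_\sigma)1_C\rangle\le2\sigma\kappa\phi\,\mathrm{vol}(C).$$
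Let $C'$ consist of the vertices $v\in C$ with $\mathbb E\,\ell_v\le4\sigma\kappa\phi$. By Markov's inequality, $\mathrm{vol}(C')\ge\mathrm{vol}(C)/2$. For $v\in C'$, with probability at least $9/10$,
$$\ell_v\le40\sigma\kappa\phi=\frac1{320L}.\tag{8}$$
From now on we assume that (8) holds, that no call is bad, and that the cut computation succeeds. This has probability at least $4/5$.

*A set is returned.* In every iteration,
$$\{g\ge\theta\}\subseteq X\subseteq\{g\ge\theta/2\},\qquad\{g>\theta/4\}\subseteq Y\subseteq\{g\ge\theta/16\}.$$
In particular $\mathrm{vol}(Y)\le2^{b+4}$. By (2),
$$\sum_{b=1}^J2^{-b}\,\mathrm{vol}\{g\ge2^{-b}\}\ge\sum_{y\in C}d(y)\big(g(y)-2^{-J}\big)\ge1-\ell_v-\tfrac14\ge\tfrac12.$$
So the test in step 2(c) succeeds for some $b$. Let $S$ be the set returned, and let $b$ be the iteration that returns it.

*Overlap.* The mass of $g$ outside $C$ is at most $\ell_v$, and $g\ge\theta/16$ on $S$. By (8),
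$$\mathrm{vol}(S\setminus C)\le16\cdot2^b\ell_v\le\frac{2^b}{20L}\le\frac{\mathrm{vol}(S)}{10}.$$
This proves property 2. It also shows that $\mathrm{vol}(S)\le\frac59\mathrm{vol}(V)$, so $\Phi(S)\le\frac54|\partial S|/\mathrm{vol}(S)$.

*Conductance.* Let $f=\min((4g/\theta-1)_+,1)$. Then $f=1$ on $X$ and $f=0$ outside $Y$. The function $f$ is an increasing, $(4/\theta)$-Lipschitz function of $g$ that vanishes at 0. Comparing term by term, and then using (1),
$$\mathcal E_r(f)\le\frac4\theta\langle\mathcal Lg,f\rangle\le\frac4{\theta\sigma}.$$
Some set between $X$ and $Y$ therefore has boundary at most $4\Gamma_r2^b/\sigma$, and $|\partial S|$ is at most twice this. Using $\mathrm{vol}(S)\ge2^b/(2L)$ and (7),
$$\Phi(S)\le\frac{20L\Gamma_r}\sigma=O(L^2\kappa\phi\,\Gamma_r)=O\big(\phi^{1-2^{-r-1}}L^{25}\big).\qquad\square$$
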